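# Entanglement and key generation over compound parallel quantum links and the Lovász number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many parallel links of positive quantum capacity. An unknown state selects the links that reach the receiver, and the others go to a wiretapper. Let $G$ join two states if their sets of links are disjoint. One edge of $G$ makes the entanglement generating capacity zero, and we determine what remains possible with unrestricted block length. For a maximally entangled state of any fixed dimension, the achievable probabilities of heralded delivery form exactly the theta body of $G$. The same body is the limiting fidelity region for large entangled states and for long secret keys, whereas keys over classical links attain only the stable set polytope. The optimal worst-case value is $1/\bar\vartheta$, where $\bar\vartheta$ is the Lovász number of the complement of $G$. As an application, the expected feedback needed for vanishing error lies between $\log\bar\vartheta$ and $\log\bar\vartheta+3$ bits. For some channels with $T$ states, four bits suffice on average, although any adequate report of the state needs order $\log T$ bits. These results carry no rate requirement. At positive rate, we give one channel for which 18 feedback values suffice and 18 values of state information do not.

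## I. Introduction

We study the delivery of quantum information through a channel that is known only to belong to a finite family $(N_t)_{t\in\theta}$. The family is a compound channel and $t$ is its state. The classical model goes back to [2], and its wiretap version to [16].

The entanglement generating capacity of a compound quantum channel was found in [1]. Boche, Cai, Cai and Deppe [3] obtained secrecy capacities of compound quantum wiretap channels. Following Devetak [6], they converted secret message codes into entanglement generating codes. They also observed that feedback removes the uncertainty, since the receiver can identify the state and report it [3, Proposition 2].

Without channel state information (CSI), the capacity can vanish even when every member is a good channel. Suppose that the sender feeds several parallel links and that the state determines which of them arrive. If two states deliver disjoint sets of links, a code that works in both would clone. Two questions then remain. How well can entanglement or a secret key be delivered without feedback? How much feedback is needed to deliver it reliably?

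We answer both questions for parallel links. As an example, place five links on a ring and let an unknown pair of neighbouring links arrive. Sending a quantum system over a random link succeeds with probability $2/5$, and no mixture of perfect secret sharing schemes does better. The optimum is nevertheless $1/\sqrt5$.

The closest earlier results treat the two extreme cases. If any two sets of links intersect, perfect delivery is possible by quantum secret sharing [8, 19]. The connection between its rates and compound channels is developed in [15]. If all the sets are disjoint, the problem is optimal cloning [13]. To our knowledge, the optimum for general families of sets was not known.

Our construction borrows the use of shares indexed by pairs from the summoning codes of Hayden and May [10] and their continuous-variable version [11]. It makes classical additive sharing coherent, as in [19]. The pair formed by the stable set polytope and the theta body is familiar from contextuality [5, 14], and our converse uses the same kind of Gram matrix argument. The Lovász number also bounds zero-error source coding with prior entanglement [4]. Here no prior entanglement is available. The main new step is to realize every orthogonal representation of $G$ on shares that such a channel can deliver.

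Section II fixes the definitions.

Section III determines the key fidelities for classical links.

Section IV contains the code construction. It applies to every finite compound quantum channel whose members have positive capacity.

Section V proves the matching converse for parallel quantum links.

Section VI applies these results to feedback.

Section VII discusses the scope of the results, in particular the open question of positive rate.

## II. Preliminaries

Logarithms have base two. All systems are finite dimensional, except in the proof of Lemma 1. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\Phi_K$ is the projector onto $K^{-1/2}\sum_{j=0}^{K-1}|jj\rangle$. Distances between channels are measured in the diamond norm.

*Graphs.* Let $G$ be a graph on a set $\theta$ of size $T$, with adjacency written $s\sim t$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the indicator vectors of independent sets. An orthogonal representation is a family of real unit vectors $v_t$ with $v_s\perp v_t$ whenever $s\sim t$. Its least possible dimension is denoted by $\xi$. The theta body is

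$$\mathrm{TH}(G)=\{(\langle u,v_t\rangle^2)_{t\in\theta}:\ \|u\|=1,\ (v_t)\text{ an orthogonal representation}\}.$$

Both bodies are compact, convex, and closed under decreasing coordinates in $[0,1]^\theta$ [9]. The fractional chromatic number $\chi_f$ and the Lovász number $\bar\vartheta$ of the complement of $G$ [17] are given by

$$\frac1{\chi_f}=\max_{x\in\mathrm{STAB}(G)}\min_t x_t,\qquad \frac1{\bar\vartheta}=\max_{x\in\mathrm{TH}(G)}\min_t x_t. \tag{1}$$

The number $\bar\vartheta$ is the value of a semidefinite program.

If $G$ has an edge, its vector chromatic number $\chi_v$ is the least $\kappa>1$ for which there are unit vectors $r_t$ with $\langle r_s,r_t\rangle\le-1/(\kappa-1)$ on all edges. Requiring equality on all edges gives $\bar\vartheta$ instead [12]. Thus $\chi_v\le\bar\vartheta$. The two agree for edge-transitive graphs, as one sees by averaging the Gram matrix over automorphisms. They also agree for perfect graphs.

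*Channels.* A compound quantum channel is a family $(N_t)_{t\in\theta}$ with common input and output spaces. In state $t$, the wiretapper holds the environment of a Stinespring dilation of $N_t$.

Let $A(N_s,N_t)$ be the entanglement generating capacity of the family $\{N_s,N_t\}$ without CSI. It equals the entanglement transmission capacity [1]. Consequently, if $A(N_s,N_t)>0$, a system of any fixed dimension can be sent with arbitrarily small diamond norm error by one code that works in both states.

*Compound quantum links* consist of channels $M_1,\dots,M_m$ of positive quantum capacity and nonempty sets $S_t\subseteq\{1,\dots,m\}$. The channel $N_t$ applies $M_i$ to the $i$th input if $i\in S_t$, and erases that input otherwise. For *compound classical links*, each link carries a bit. The receiver sees the bits in $S_t$ and the wiretapper sees the others. In both models,

$$s\sim t\quad\Longleftrightarrow\quad S_s\cap S_t=\emptyset .$$

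Every graph arises in this way. Take one noiseless link for each nonempty independent set, and let $S_t$ consist of the independent sets that contain $t$.

*Codes.* The block length $n$ is unrestricted. Decoders may depend on $t$. This does not change the quantities below, since a test block identifies $N_t$ with arbitrarily small error.

An *entanglement code* of size $K\ge2$ consists of a state on a $K$-dimensional system $R$ and $n$ channel inputs, together with decoders whose output $\hat R$ has dimension $K$. Its fidelity $F_t$ is the probability that $R\hat R$ passes the test $\Phi_K$ in state $t$. Let $F^*(K)$ be the supremum of $\min_tF_t$ over these codes.

In a *heralded code*, the decoder also accepts or rejects. Let $p_t$ be the probability of acceptance, and let $e_t$ be the probability of accepting and failing the test $\Phi_K$. The region $\mathcal H_K$ consists of those $x\in[0,1]^\theta$ such that, for every $\delta>0$, some heralded code of size $K$ has $p_t\ge x_t-\delta$ and $e_t\le\delta$ for all $t$.

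In a *key code* of size $K$, the sender chooses $j$ uniformly and sends a state $\rho_j$. The receiver measures to obtain an estimate. If $\omega_t$ is the joint state of the key, the estimate and the wiretapper's system, the key fidelity is

$$F_t^{\rm key}=\max_\sigma F\Big(\omega_t,\ \frac1K\sum_j|jj\rangle\langle jj|\otimes\sigma\Big).$$

The region $\mathcal F$ consists of those $x\in[0,1]^\theta$ such that, for every $\delta>0$, there are entanglement codes of arbitrarily large size with $F_t\ge x_t-\delta$ for all $t$. The region $\mathcal F^{\rm key}$ is defined in the same way from key codes.

*Feedback.* A feedback protocol follows a finite binary tree. At each node, the sender performs an operation and makes a prescribed number of channel uses, and the receiver applies an instrument. At an inner node, the instrument produces a bit, which is returned noiselessly and selects the next node. At a leaf, the parties output $R$ and $\hat R$.

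The path to the leaf is the feedback word. The *cost* is its expected length, maximized over $t$, and the *error* is $1-\min_tF_t$. For size $K$, let $L_K$ be the limit as $\varepsilon\to0$ of the infimal cost at error at most $\varepsilon$. Let $k_K$ be the least number of leaves with which arbitrarily small error is possible.

A *state report* is a protocol whose feedback bits are drawn using only $t$ and randomness shared in advance. Its tree may depend on this randomness. This covers the use of feedback to supply full or partial CSI.

## III. Classical Compound Links

This section gives the classical benchmark.

**Theorem 1.** *For compound classical links, $\mathcal F^{\rm key}=\mathrm{STAB}(G)$.*

*Proof.*

*1) Lower bound.* Given $x\in\mathrm{STAB}(G)$, choose a random independent set $I$ with $\Pr(t\in I)=x_t$ and announce it on every link. For each $s\in I$, independently split the key into uniform additive shares modulo $K$, one on each link of $S_s$.

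If $t\in I$, the receiver recovers the key. The wiretapper then misses a share of every splitting, because $S_t$ meets every $S_s$ with $s\in I$. Hence the actual distribution dominates $x_t$ times an ideal one, and $F_t^{\rm key}\ge x_t$.

*2) Upper bound.* Let $J$ be the key and $\hat J_t$ its estimate. Let $Y_t$ and $Z_t$ be the observations of the receiver and the wiretapper. All of them can be defined on one probability space. Consider the events

$$B_t=\{P(J|Y_t)\ge K^{-1/4},\ P(J|Z_t)\le K^{-3/4}\}.$$

If $s\sim t$, then $Y_s$ is a function of $Z_t$. Given $Z_t$, at most $K^{1/4}$ values $j$ have $P(j|Y_s)\ge K^{-1/4}$. Therefore $\Pr(B_s\cap B_t)\le K^{-1/2}$. Outside an event of probability at most $T^2K^{-1/2}$, the states for which $B_t$ occurs form an independent set. So $(\Pr B_t)_t$ is within $T^2K^{-1/2}$ of $\mathrm{STAB}(G)$ in each coordinate.

Now apply the test "$\hat J_t=J$ and $P(J|Z_t)\le K^{-3/4}$", where $P(\cdot|z)$ is taken to be uniform if $z$ has probability zero. Every ideal distribution fails this test with probability at most $K^{-1/4}$. The actual distribution passes it with probability at most $\Pr B_t+K^{-1/4}$, because

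$$\Pr\big(\hat J_t=J,\ P(J|Y_t)<K^{-1/4}\big)\le K^{-1/4}.$$

Monotonicity of the fidelity gives

$$\sqrt{F_t^{\rm key}}\le\sqrt{\Pr B_t+K^{-1/4}}+K^{-1/8}.$$

Letting $K\to\infty$ completes the proof. ∎

## IV. Entanglement Generation over Compound Quantum Channels

The channels in this section need not consist of links.

**Theorem 2.** *Let $(N_t)_{t\in\theta}$ be a finite compound quantum channel. Let $G$ be a graph on $\theta$ such that $A(N_s,N_t)>0$ whenever $s$ and $t$ are equal or nonadjacent. Then $\mathrm{TH}(G)$ is contained in $\mathcal F$, in $\mathcal F^{\rm key}$, and in $\mathcal H_K$ for every $K\ge2$. Moreover,*

$$F^*(K)\ge\frac1K+\Big(1-\frac1K\Big)\frac1{\bar\vartheta}. \tag{2}$$

*Remark 1.* The information will be carried by one photon in a mode $u$. We encode the whole field so that the receiver in state $t$ can extract the mode $v_t$. He finds the photon there with probability $\langle u,v_t\rangle^2$. The construction uses order $K$ oscillators, and we claim no positive rate for it.

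For a real orthogonal projector $P$ on $\mathbb R^d$, define the loss channel on $\mathbb C|\emptyset\rangle\oplus\mathbb C^d$ by

$$\Lambda_P(\rho)=\tilde P\rho\tilde P+\mathrm{tr}[(I-\tilde P)\rho]\,|\emptyset\rangle\langle\emptyset|,\qquad \tilde P=|\emptyset\rangle\langle\emptyset|+P .$$

**Lemma 1 (Sharing of modes).** *Let $(P_t)_{t\in\theta}$ be nonzero orthogonal projectors on $\mathbb R^d$ with $P_sP_t=0$ whenever $s\sim t$, and let $\delta>0$. There is an encoding of $\mathbb C|\emptyset\rangle\oplus\mathbb C^d$ into finitely many finite-dimensional shares with two properties:*

*(i) Each share is assigned to one state or to two nonadjacent states.*

*(ii) For every $t$, some decoder acting on the shares assigned to $t$ yields an overall channel within $\delta$ of $\Lambda_{P_t}$.*

*Proof.*

*1) The encoder.* Add an index $0$, adjacent to no state, and put $P_0=I$. Write $H_s$ for the range of $P_s$. We use the following variables:

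- $w_s\in H_s$ for $s\in\theta\cup\{0\}$, where $w_0$ is also called $x$;
- $y_{st}\in H_s$ for each ordered pair with $s\in\theta\cup\{0\}$, $t\in\theta$, $s\ne t$ and $s\not\sim t$.

Sums and products involving the $y_{st}$ range over the pairs that exist.

Let $g_s$ and $h_s$ be the $L^2$-normalized indicator functions of the centred balls in $H_s$ of radii $\epsilon$ and $L$, respectively. Map $f\in L^2(\mathbb R^d)$ to

$$\Psi_f=f(x)\prod_{s\in\theta}g_s(w_s-P_sx)\prod_{(s,t)}h_s(y_{st}). \tag{3}$$

This map is an isometry. The physical registers are the variables $y_{st}$ together with

$$z_s=w_s-\sum_t y_{st},\qquad s\in\theta\cup\{0\}.$$

This change of variables and those below are shears, so they act unitarily.

The register $z_0$ is discarded. The registers $z_t$ and $y_{0t}$ are assigned to $t$. For $s,t\in\theta$, the register $y_{st}$ is assigned to both $s$ and $t$. Thus (i) holds.

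*2) The decoder.* Fix $t$. The receiver holds $z_t$ and all $y_{tu}$, so he can replace $z_t$ by

$$w:=z_t+\sum_u y_{tu}=w_t .$$

He also holds every $y_{st}$, and he replaces it by $y'_{st}=y_{st}-P_sw$. His output is the register $w$. Put $y'_{su}=y_{su}$ for $u\ne t$.

To compute the output state, we may change variables among the other registers. For $s\ne t$, replace $z_s$ by

$$w'_s:=z_s+\sum_u y'_{su}=w_s-P_sw. \tag{4}$$

If $s\not\sim t$, the last equality comes from the shift of $y_{st}$. If $s\sim t$, there is no such register, and the equality holds because $P_sw=0$.

Write $x'=w'_0=x-w$. In the new variables, (3) becomes

$$f(w+x')\,g_t(-P_tx')\prod_{s\in\theta\setminus\{t\}}g_s(w'_s-P_sx')\prod_s h_s(y'_{st}+P_sw)\prod_{(s,u):\,u\ne t}h_s(y'_{su}). \tag{5}$$

*3) Two approximations.* First replace each $h_s(y'_{st}+P_sw)$ by $h_s(y'_{st})$. For fixed $w$, the norm of the resulting change in the $y'$ registers is at most $2$ and tends to zero as $L\to\infty$. The distribution of $w$ does not depend on $L$. By dominated convergence, the change in (5) tends to zero in norm for fixed $\epsilon$.

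Next write $x'=a+b$ with $a\in H_t$ and $b\in H_t^\perp$, and replace $f(w+a+b)$ by $f(w+b)$. The factor $g_t(-a)$ forces $\|a\|\le\epsilon$. The norm of this change is therefore at most

$$\sup_{\|a\|\le\epsilon}\|f(\cdot+a)-f\|_2,$$

which tends to zero with $\epsilon$.

After both replacements the vector is

$$f(w+b)\;g_t(-a)\prod_{s\in\theta\setminus\{t\}}g_s\big(w'_s-P_s(a+b)\big)\prod_{(s,u)}h_s(y'_{su}).$$

For each $b$, the factors following $f$ form a unit vector in the variables $a,w',y'$. This vector depends neither on $w$ nor on $f$. Hence the displayed vector is obtained from

$$f\in L^2(H_t)\otimes L^2(H_t^\perp)$$

by an isometry on the second factor alone. The output register contains the first factor.

*4) One photon.* On any Euclidean space, let $f_\emptyset$ be the normalized Gaussian proportional to $e^{-\|x\|^2/2}$. Put $f_v(x)=\sqrt2\,(v\cdot x)f_\emptyset(x)$, extended complex linearly in $v$. The map $|\emptyset\rangle\mapsto f_\emptyset$, $v\mapsto f_v$ is an isometry. In the factorization above,

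$$f_\emptyset=f_\emptyset\otimes f_\emptyset,\qquad f_v=f_{P_tv}\otimes f_\emptyset+f_\emptyset\otimes f_{(I-P_t)v}.$$

Tracing out the second factor gives exactly $\Lambda_{P_t}$. The receiver maps $f_\emptyset$ and the $f_v$ back to $|\emptyset\rangle$ and $v$, and completes this operation to a channel.

The input space is now finite dimensional. Choosing first $\epsilon$ and then $L$ therefore makes the diamond norm error smaller than $\delta/2$ for all $t$.

*5) Finite shares.* On each share apply the channel

$$\rho\mapsto\pi\rho\pi+\mathrm{tr}[(I-\pi)\rho]\,\tau,$$

where $\pi$ is a finite-rank projector and $\tau$ is a state in its range. As these projectors increase to the identity, the modified encoder converges to the original one on every input. The convergence holds in diamond norm because the input space is finite dimensional. A sufficiently fine truncation gives (ii). ∎

*Proof of Theorem 2.*

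*1) Sending the shares.* By (i) and the hypothesis on $G$, each share can be sent with arbitrarily small error by a code that works in the states to which it is assigned. Send the shares in separate blocks. In state $t$, the receiver decodes the shares assigned to $t$ and discards the other blocks. Thus the compound channel simulates the family $(\Lambda_{P_t})_t$ to any accuracy, with one encoder for all states.

*2) Heralded codes and keys.* Let $x_t=\langle u,v_t\rangle^2$, with signs chosen so that $\langle u,v_t\rangle\ge0$. Take $P_t=v_tv_t^{\mathsf T}\otimes I_K$ and the input

$$\frac1{\sqrt K}\sum_j|j\rangle_R\,|u\otimes j\rangle .$$

The receiver accepts if his output is not $|\emptyset\rangle$. Under $\Lambda_{P_t}$ this happens with probability $x_t$. The identification $v_t\otimes j\mapsto|j\rangle$ then gives exactly $\Phi_K$. Hence $x\in\mathcal H_K$. Since $F_t\ge p_t-e_t$, also $x\in\mathcal F$.

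In this code $R$ is maximally mixed, so measuring $R$ and $\hat R$ in the standard basis gives a key code. A purification of the decoded state has fidelity $F_t$ with a state in which $R\hat R$ is in $\Phi_K$. The latter state yields an ideal key. By monotonicity, $F_t^{\rm key}\ge F_t$, and so $x\in\mathcal F^{\rm key}$.

*3) Proof of (2).* Put $\eta=1/\bar\vartheta$ and choose $x_t\ge\eta$ for all $t$. Use $P_t=v_tv_t^{\mathsf T}\otimes I_{K-1}$ and the input

$$\frac{|0\rangle_R|\emptyset\rangle+\sqrt\eta\sum_{j=1}^{K-1}|j\rangle_R\,|u\otimes j\rangle}{\sqrt{1+(K-1)\eta}} .$$

The receiver identifies $|\emptyset\rangle$ with $|0\rangle$ and $v_t\otimes j$ with $|j\rangle$. The first term of $\Lambda_{P_t}$ contributes the fidelity

$$\frac{\big(1+(K-1)\sqrt{\eta x_t}\big)^2}{K\big(1+(K-1)\eta\big)}\ \ge\ \frac{1+(K-1)\eta}{K}.$$

This is (2). ∎

## V. Compound Quantum Links

For parallel links, the regions of Theorem 2 cannot be enlarged.

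**Theorem 3.** *For compound quantum links with disjointness graph $G$, and for every $K\ge2$,*

$$\mathcal H_K=\mathcal F=\mathcal F^{\rm key}=\mathrm{TH}(G). \tag{6}$$

*If $G$ has an edge, then*

$$\frac1K+\Big(1-\frac1K\Big)\frac1{\bar\vartheta}\ \le\ F^*(K)\ \le\ \frac1K+\Big(1-\frac1K\Big)\frac1{\chi_v}. \tag{7}$$

*The bounds in (7) coincide if $G$ is edge-transitive or perfect.*

*Remark 2.* For $T$ disjoint links, (7) gives the known cloning value $(K+T-1)/(KT)$ [13]. For the ring in the introduction, $G$ is a five-cycle, so $\chi_v=\bar\vartheta=\sqrt5$ and $\chi_f=5/2$.

*Proof.*

*1) Lower bounds.* Equal or nonadjacent states have a link in common, so $A(N_s,N_t)>0$ for these pairs. Theorem 2 applies.

*2) A common dilation.* For the upper bounds, absorb the noise of the links into the decoders. Let the wiretapper keep only the inputs of the links outside $S_t$, which can only increase the key fidelity. We may therefore assume that the links are noiseless.

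Give each decoder its own ancilla, and let $Q_t$ consist of that ancilla and all inputs to the links in $S_t$. Purify the code with a system $R'$. We obtain one unit vector $\psi$ that is independent of $t$. Decoder $t$ is a unitary $U_t$ on $Q_t$, with output $\hat R_t$ inside its ancilla. If $s\sim t$, the systems $Q_s$ and $Q_t$ are disjoint.

Let $\Pi_t=U_t^*\Phi_K^{R\hat R_t}U_t$. For $s\sim t$, conjugation by $U_sU_t$ gives

$$\|\Pi_s\Pi_t\|=\big\|\Phi_K^{R\hat R_s}\Phi_K^{R\hat R_t}\big\|=\frac1K,\qquad\text{and hence}\qquad \Pi_s+\Pi_t\le\Big(1+\frac1K\Big)I\le\frac32I. \tag{8}$$

Below we regard the Hilbert space as a real space by taking real parts of inner products.

*3) Heralded codes.* We prove the following uniform statement, which will also be used in Section VI.

**Lemma 2.** *There is a function $\gamma$, depending only on $G$, with $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$ and the following property. If a heralded code of any size $K\ge2$ for compound quantum links has $e_t\le\varepsilon$ for all $t$, then $(p_t)_t$ is within $\gamma(\varepsilon)$ of $\mathrm{TH}(G)$ in the maximum norm.*

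Let $E_t$ be the projector on $Q_t$ that represents acceptance, and put $b_t=E_t\psi$. Then

$$\langle\psi,b_t\rangle=\|b_t\|^2=p_t,\qquad \|(I-\Pi_t)b_t\|^2=e_t .$$

For $s\sim t$, put $\phi=E_sE_t\psi$. Since $E_s$ commutes with $E_t$ and with $\Pi_t$, we have $\|(I-\Pi_t)\phi\|^2\le\varepsilon$. The same holds with $s$ in place of $t$. By (8),

$$\tfrac12\|\phi\|^2\le\langle\phi,(2I-\Pi_s-\Pi_t)\phi\rangle\le2\varepsilon .$$

Therefore $0\le\langle b_s,b_t\rangle=\|\phi\|^2\le4\varepsilon$.

Take any sequence of codes with $\varepsilon\to0$. The Gram matrices of $\psi$ and the $b_t$ have fixed size and bounded entries, so a subsequence converges. In the limit, adjacent vectors $b_t$ are orthogonal. Normalize the nonzero ones, and replace each zero vector by a new unit vector orthogonal to all the others and to $\psi$. With $u=\psi$, this exhibits the limit of $(p_t)_t$ as a point of $\mathrm{TH}(G)$. Lemma 2 follows, and with it $\mathcal H_K\subseteq\mathrm{TH}(G)$.

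*4) Entanglement codes.* Choose unit vectors $a_t$ in the range of $\Pi_t$ with $\langle\psi,a_t\rangle=\sqrt{F_t}$. By (8), $|\langle a_s,a_t\rangle|\le1/K$ on edges. A limit of Gram matrices as $K\to\infty$ gives $\mathcal F\subseteq\mathrm{TH}(G)$.

For the upper bound in (7), we may assume that $\varphi:=\min_tF_t>1/K$. Every nonisolated vertex has $F_t<1$, since otherwise $a_t=\psi$ and a neighbour would have fidelity at most $1/K^2$. For these vertices, define the unit vectors

$$r_t=\frac{a_t-\sqrt{F_t}\,\psi}{\sqrt{1-F_t}} .$$

On every edge,

$$\langle r_s,r_t\rangle\le\frac{1/K-\sqrt{F_sF_t}}{\sqrt{(1-F_s)(1-F_t)}}\le-\frac{\varphi-1/K}{1-\varphi}.$$

Thus $\chi_v\le(1-1/K)/(\varphi-1/K)$, which is the required bound.

*5) Key codes.* Write $\psi=K^{-1/2}\sum_j|j\rangle_R\,\psi^j$, where $\psi^j$ purifies $\rho_j$ and includes the ancillas. Dilate the measurement in state $t$ to nonzero orthogonal projectors $D^t_j$ on $Q_t$.

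Let $Z_t$ consist of all links and ancillas outside $Q_t$. The added ancillas are in a fixed pure state, so including them does not change the key fidelity. Let $\omega_t^j$ be the marginal of $D^t_j\psi^j$ on $Z_t$. For an optimal state $\sigma_t$,

$$\sqrt{F_t^{\rm key}}=\frac1K\sum_j\sqrt{F(\omega_t^j,\sigma_t)} .$$

Enlarge $R'$ if necessary. By Uhlmann's theorem, $\sigma_t$ has a purification $a_t^j$ in the range of $D_j^t$ with

$$\langle\psi^j,a_t^j\rangle=\sqrt{F(\omega_t^j,\sigma_t)} .$$

The unit vector $a_t=K^{-1/2}\sum_j|j\rangle_R\,a_t^j$ then satisfies $\langle\psi,a_t\rangle=\sqrt{F_t^{\rm key}}$.

If $s\sim t$, the projectors $D_j^s$ act on $Z_t$. Hence

$$|\langle a_s,a_t\rangle|\le\frac1K\sum_j\|D_j^sa_t^j\|=\frac1K\sum_j\sqrt{\mathrm{tr}(\sigma_tD_j^s)}\le\frac1{\sqrt K}.$$

Another limit of Gram matrices gives $\mathcal F^{\rm key}\subseteq\mathrm{TH}(G)$. ∎

## VI. Entanglement Generation with Feedback

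In [3] the receiver returns the state, which takes about $\log T$ bits. He can instead tell the sender which of several attempts has succeeded.

**Theorem 4.** *For compound quantum links, unrestricted block length, and every $K\ge2$,*

$$\log\bar\vartheta\ \le\ L_K\ \le\ \lceil\log\bar\vartheta\rceil+\frac e{e-1},\qquad \bar\vartheta\le k_K\le\xi. \tag{9}$$

*State reports have cost at least $\log\chi_f$ in the limit of vanishing error. The two upper bounds in (9) hold for every channel and graph that satisfy the hypothesis of Theorem 2.*

*Proof.*

*1) Upper bound on $L_K$.* Put $b=\lceil\log\bar\vartheta\rceil$. Send $J$ groups of $2^b$ independent copies of a heralded code with $p_t\ge1/\bar\vartheta-\delta$ and $e_t\le\delta$. For one group after another, the receiver returns a bit saying whether it contains an accepted copy. At the first such group, he names an accepted copy with $b$ more bits, and both parties output that copy. If all groups fail, they output arbitrary states.

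As $\delta\to0$, a group fails with probability at most $1/e+o(1)$. For fixed $J$, the cost is therefore at most $b+e/(e-1)+o(1)$, and the error is at most $e^{-J}+o(1)$. Now let $J\to\infty$.

*2) Upper bound on $k_K$.* Take an orthogonal representation in $\mathbb R^\xi$ and put $P_t=v_tv_t^{\mathsf T}\otimes I_K$. Simulate $\xi$ copies of $\Lambda_{P_t}$, each with an input in $\mathbb C^\xi\otimes\mathbb C^K$. Put the $\xi$ first factors in the totally antisymmetric state. Let each second factor be maximally entangled with its own system at the sender.

Up to sign, the antisymmetric state has the same expression in every real orthonormal basis. In a basis containing $v_t$, each of its terms contains $v_t$ exactly once. Hence exactly one output differs from $|\emptyset\rangle$, and the second factor of that output is undisturbed. The receiver returns its index. The only error is that of the simulation, which is arbitrarily small.

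*3) Lower bounds.* By (1) and the minimax theorem, there is a distribution $\mu$ on $\theta$ with

$$\sum_t\mu_tx_t\le1/\bar\vartheta\qquad\text{for all }x\in\mathrm{TH}(G).$$

Consider a protocol with error at most $\varepsilon$. Let $p_t(f)$ be the probability of the feedback word $f$ in state $t$.

Fix $f$ and construct a code without feedback. The sender acts as if the returned bits were those of $f$. The receiver runs his instruments and accepts if all his bits agree with $f$. Later operations of the sender commute with earlier operations of the receiver, so acceptance reproduces exactly the branch $f$ of the protocol. This heralded code has acceptance probabilities $p_t(f)$ and satisfies $e_t\le\varepsilon$. Lemma 2 gives

$$p(f):=\sum_t\mu_tp_t(f)\le\frac1{\bar\vartheta}+\gamma(\varepsilon).$$

Summing over $f$ and letting $\varepsilon\to0$ proves $k_K\ge\bar\vartheta$.

The feedback words form a prefix code. Their expected length under $p$ is therefore at least the entropy of $p$, which is at least $-\log(1/\bar\vartheta+\gamma(\varepsilon))$. This proves $L_K\ge\log\bar\vartheta$.

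*4) State reports.* By (1), there is a distribution $\nu$ that gives mass at most $1/\chi_f$ to every independent set. Draw $t$ from $\nu$.

Conditional on the shared randomness $r$ and the word $f$, a state report is an ordinary code. Let $I_{r,f}$ consist of the states that can produce $f$ and then have fidelity greater than $3/4$. This set is independent by (8). By Markov's inequality, $t\in I_{r,f}$ with probability at least $1-4\varepsilon$.

Given $r$, let $q_f$ be the probability that $f$ occurs and $t\in I_{r,f}$, and put $q=\sum_fq_f$. Since $q_f\le1/\chi_f$, the entropy bound for prefix codes gives

$$\sum_fq_f|f|\ge q\log(q\chi_f).$$

The right side is convex in $q$. Average over $r$ and let $\varepsilon\to0$. ∎

**Corollary 1.** *There are a constant $c>0$ and compound quantum links with arbitrarily many states $T$ for which the following statements hold at unrestricted block length.*

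*(a) Heralded entanglement of any size can be generated with probability arbitrarily close to $1/3$ in every state. Over the corresponding classical links, the worst-case fidelity of long keys is asymptotically at most $T^{-c}$.*

*(b) Vanishing error is possible with fewer than four expected feedback bits. It is also possible with at most $\lceil\log(1+\log T)\rceil$ bits in the worst case. State reports cost at least $c\log T$ bits.*

*Proof.* Let $D$ be divisible by $8$ and put $\theta=\{\pm1\}^D$. Join two states if they differ in exactly $3D/4$ coordinates. The vectors

$$v_t=\Big(\frac1{\sqrt3},\ \sqrt{\frac2{3D}}\;t\Big)$$

form an orthogonal representation. Taking $u$ to be the first coordinate vector gives $\bar\vartheta\le3$, and clearly $\xi\le D+1$.

By the Frankl–Rödl theorem [7], a binary code of length $D$ that avoids the even distance $3D/4$ has at most $2^{(1-c)D}$ words, for an absolute $c>0$ and all large $D$. Thus $\chi_f\ge T^c$. Theorems 1, 3 and 4 give the claims. ∎

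Feedback can also be better than CSI at positive rate.

**Proposition 1.** *There are compound quantum links with $60$ states for which a feedback protocol with $18$ leaves attains entanglement generating rate $1$ with zero error. If the sender is instead told the class of $t$ in any partition of $\theta$ into $18$ classes, the capacity is zero.*

*Proof.* The Mermin–Peres square [18] consists of nine two-qubit Pauli observables $O_y$ and six contexts. Each context contains three commuting observables with product $\pm I$, and so imposes a parity condition on their outcomes. No assignment of nine bits satisfies all six conditions.

*1) The graph.* There are three kinds of vertices:

- The $18$ vertices $\kappa_{y,c}$, with $c\in\{0,1\}$, form a clique.
- Each of the $18$ vertices $\ell_{y,a}$, with $a\in\{0,1\}$, is adjacent to $\ell_{y,1-a}$ and to all $\kappa_{y',c}$ with $y'\ne y$.
- There are $24$ clause vertices $\tau$, one for each assignment $(\tau_y)$ that violates the condition of a context. The vertex $\tau$ is adjacent to $\ell_{y,\tau_y}$ for $y$ in its context. It is also adjacent to all clique vertices except the $\kappa_{y,0}$ with $y$ in its context.

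Use one noiseless qubit link for each nonempty independent set.

*2) CSI fails.* Suppose the graph has a proper colouring with $18$ colours, and name the colours after the clique vertices. Define $b_y$ by requiring $\ell_{y,b_y}$ to have colour $(y,0)$. The assignment $b$ violates some context, and the corresponding clause vertex has no available colour. Hence every partition into $18$ classes has an edge inside a class. By (8), the worst-case fidelity on that class is at most $3/4$.

*3) The initial state.* Call $(t,y)$ an item if $t=\ell_{y,a}$, or if $t$ is a clause vertex whose context contains $y$. For every two items with anticommuting observables, introduce a qubit, and attach its Pauli $X$ to one item and its Pauli $Z$ to the other. Also give each item the operator $Z$ on a qubit of its own. Let $\tilde O_{t,y}$ be the product of the operators attached to $(t,y)$.

The operators $O_y\otimes\tilde O_{t,y}$ commute and are independent, so they have a common $+1$ eigenvector. The sender prepares it and keeps the two qubits on which the $O_y$ act. Items belonging to equal or adjacent vertices have commuting observables. Each remaining qubit can therefore be sent on a link that reaches every state using it.

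*4) The feedback.* The receiver measures his operators $\tilde O_{t,y}$ and obtains bits $b_y$. They agree with the outcomes of the $O_y$ at the sender, so in a context they satisfy the parity condition.

In state $\kappa_{y,c}$ he returns $(y,c)$. In state $\ell_{y,a}$ he returns $(y,a\oplus b_y)$. In state $\tau$ he returns $(y,0)$ for some $y$ in the context with $b_y\ne\tau_y$.

On receiving $(y,c)$, the sender measures $O_y$ and obtains $b_y$. He now knows that the state lies in

$$\{\kappa_{y,c},\ \ell_{y,c\oplus b_y}\}\ \cup\ \{\tau:\ c=0,\ y\text{ is in the context of }\tau,\ \tau_y\ne b_y\}.$$

This set is independent, so it names a link that reaches the receiver. The sender announces this link on all links and then sends one ebit over it per channel use. The initial overhead is constant. ∎

## VII. Further Notes

Theorems 1 and 3 differ for one reason. Over classical links, the events that the various receivers hold a secret belong to one probability space. Over quantum links, the corresponding projectors need not commute when two receivers share a link. Lemma 1 shows that all of this freedom can be used, although the encoder has a fixed decomposition into shares. In agreement with the approach of [3], secret keys and entanglement then have the same limiting fidelity region.

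The converse needs the common dilation in the proof of Theorem 3. It does not hold for all channels covered by Theorem 2. For example, take $T\ge3$ disjoint links and add to every member a qubit amplitude damping channel of transmissivity $1/2$. Any two members are marginals of one channel, so their joint capacity is zero and $G$ must be complete. Yet one excitation spread over $K$ uses of the damping channel gives heralded probability $1/2>1/T$ in every state.

We leave two questions open. The first is the exact value of $F^*(K)$ at finite $K$ when $\chi_v<\bar\vartheta$. The second is whether the whole theta body can be attained at positive rate. Mixtures of perfect secret sharing schemes attain $\mathrm{STAB}(G)$ at positive rate, and Theorem 3 excludes every point outside $\mathrm{TH}(G)$. We do not know where the positive-rate region lies between these two bodies.
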